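# A Short Proof that SGD Converges to a Global Minimum along a Star-convex Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) often drives nonconvex training losses to zero. Zhou, Yang, Zhang, Liang and Tarokh (2019) explained this by a theorem: if the sample losses are $L$-smooth and share a minimizer, and the path of SGD is iterationwise star-convex, then the iterates converge to a global minimizer for every learning rate $\eta<1/L$. We give a self-contained proof of this theorem in two paragraphs. It rests on two facts: 1) the sampled loss tends to zero; 2) a small ball around any limit point traps the path. A single induction then shows both that this point is optimal and that the whole sequence converges to it. The proof uses no probability and applies to every sampling order that visits each sample infinitely often. We also show that the range $\eta<1/L$ cannot be enlarged.

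## 1 Introduction

Overparameterized models can usually fit all of their training samples at once, and SGD with a constant learning rate often finds such a fit. General nonconvex theory does not account for this, since it only addresses stationarity.

Zhou et al. (2019) proposed an explanation based on the trajectory. Their experiments indicate that, for most of training, the sampled loss is star-convex at the current iterate. Their main result (Theorem 3 of that paper) states that this property forces the iterates to converge to a global minimizer.

Their proof attaches a subsequence of iterates to each sample and first shows that it minimizes the loss of that sample. Three further stages show that the limit points of these subsequences are common minimizers, that each subsequence has only one limit point, and that the limits agree. The first stage relies on reshuffling to make two given samples adjacent infinitely often.

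In this study, we replace all of these stages by one observation about one limit point $\bar x$. A loss that is small enough somewhere close to $\bar x$ must vanish at $\bar x$, and a star-convex step on such a loss cannot move away from $\bar x$. Hence, once the sampled losses stay small and the path comes close to $\bar x$, the path never leaves, and every loss sampled afterwards vanishes at $\bar x$.

### 1.1 Our Contributions

We prove the main theorem of Zhou et al. at full strength (Theorem 2 below). The entire argument is in Appendix B. Its only outside ingredients are the quadratic upper bound for smooth functions and the Bolzano–Weierstrass theorem.

The shorter proof also needs fewer hypotheses. The set of common minimizers may be unbounded, and the sampling order need not be random or divided into epochs. Under reshuffling, the conclusion holds for every realization whose path is star-convex, with no exceptional null set.

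We add two complements, neither of which is used in the main proof. Theorem 1 recovers the two epochwise theorems of Zhou et al. in a few lines. Theorem 3 shows that SGD can cycle along a star-convex path as soon as $\eta\ge 1/L$.

### 1.2 Related Work

Convergence rates of SGD in the presence of a common minimizer are known for convex losses (Ma et al., 2018), for quasar-convex losses (Gower et al., 2021), and for shuffling methods under conditions that generalize star-convexity (Nguyen & Tran, 2022). These works place assumptions on the losses themselves and bound function values. The one-step distance inequality from which we start is standard in this literature; see Galli et al. (2026, Proposition 2.1) for a recent convex version. Zhou et al. use a variant of it. We know of no published proof of their theorem other than the original one.

The closest arguments come from projection methods. The usual scheme for Fejér monotone sequences first proves that a limit point is a solution and then deduces convergence (Bauschke & Borwein, 1996; Bauschke & Combettes, 2011, Chapter 5). Convergence under unrestricted orders was proved for projections by Aharoni & Censor (1989), for paracontractions by Elsner et al. (1992), and for continuous cutters by Censor et al. (2022). From this literature we borrow the idea of sorting the constraints according to whether a limit point satisfies them. The theorems themselves do not apply directly, because they require the update maps to behave well off the path.

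A ball on which only maps fixing its center can act appears in Bauschke & Noll (2014) and Tam (2018, Theorem 2.2). There the center is a fixed point given in advance, and Tam obtains convergence by invoking the theorem of Elsner et al. We center the ball at a limit point that is not yet known to be optimal. Invariance of the ball then gives both optimality and convergence, and no further convergence theorem is needed.

## 2 Problem Setup and Preliminaries

We consider the finite-sum problem

$$
\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n \ell_i(x). \tag{P}
$$

Let $\mathcal X_i^*$ be the set of global minimizers of $\ell_i$, and let $\mathcal X^*:=\bigcap_{i=1}^n\mathcal X_i^*$. Every point of $\mathcal X^*$ minimizes $f$.

**Assumption 1.** *The losses in (P) have the following properties.*

1. *Each $\ell_i$ is differentiable and $\nabla\ell_i$ is $L$-Lipschitz, where $L>0$.*
2. *The set $\mathcal X^*$ is non-empty.*

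Both items are among the hypotheses of Zhou et al. (their Assumption 1 and Observation 1), who also require $\mathcal X^*$ to be bounded. Adding a constant to a loss affects neither the algorithm nor the path conditions below. We therefore normalize $\min\ell_i=0$ throughout, so that $\ell_i\ge0$ and $\mathcal X_i^*$ is the zero set of $\ell_i$.

Integrating $\nabla \ell_i$ along a segment and using item 1 gives the usual quadratic upper bound

$$
\ell_i(y)\le \ell_i(x)+\langle\nabla\ell_i(x),y-x\rangle+\frac L2\|y-x\|^2 \qquad\text{for all }x,y\in\mathbb R^d. \tag{1}
$$

Given $x_0\in\mathbb R^d$, a learning rate $\eta>0$ and indices $\xi_k\in\{1,\dots,n\}$, the algorithm is

$$
(\text{SGD})\qquad x_{k+1}=x_k-\eta\nabla\ell_{\xi_k}(x_k),\qquad k=0,1,\dots
$$

We call the sampling order $\{\xi_k\}_k$ *recurrent* if each of $1,\dots,n$ occurs in it infinitely often. Zhou et al. use *cyclic sampling with reshuffle*, in which $\xi_{nB+t}=\pi_B(t+1)$ for $t=0,\dots,n-1$, with a permutation $\pi_B$ drawn for each epoch $B=0,1,\dots$ Every realization of this scheme is recurrent.

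The path conditions are stated through the star-convexity residual

$$
e_k(z):=\ell_{\xi_k}(x_k)-\ell_{\xi_k}(z)+\langle z-x_k,\nabla\ell_{\xi_k}(x_k)\rangle .
$$

## 3 Approaching a Global Minimum over Epochs

We begin with the weaker of the two path conditions of Zhou et al.

**Definition 1** (Epochwise star-convex path). *Under cyclic sampling with reshuffle, the path is epochwise star-convex with respect to $x^*\in\mathcal X^*$ if $\sum_{k=nB}^{n(B+1)-1}e_k(x^*)\le0$ for every epoch $B$.*

**Theorem 1** (Epochwise progress). *Suppose that Assumption 1 holds, that $0<\eta<1/L$, and that the path is epochwise star-convex with respect to $x^*\in\mathcal X^*$. Then:*

1. *$\|x_{n(B+1)}-x^*\|\le\|x_{nB}-x^*\|$ for every $B$.*
2. *For each sample $v$, we have $\ell_v(x_{nB+\pi_B^{-1}(v)})\to\min\ell_v$ as $B\to\infty$, and all limit points of $\{x_{nB+\pi_B^{-1}(v)}\}_B$ belong to $\mathcal X_v^*$.*

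The two items are Theorems 1 and 2 of Zhou et al. Their proof of convergence builds on these results, whereas ours is independent of them.

## 4 Convergence to a Global Minimizer via a Trapping Ball

### 4.1 Iterationwise Star-convex Path

The main theorem uses the following condition, which is Definition 2 of Zhou et al.

**Definition 2** (Iterationwise star-convex path). *The path is iterationwise star-convex if $e_k(z)\le0$ for every $k\ge0$ and every $z\in\mathcal X_{\xi_k}^*$.*

**Theorem 2** (Convergence to a global minimizer). *Suppose that Assumption 1 holds, that $0<\eta<1/L$, and that the sampling order is recurrent. If the path is iterationwise star-convex, then $\{x_k\}_k$ converges to a point of $\mathcal X^*$, which is a global minimizer of $f$.*

Since reshuffled orders are recurrent, Theorem 2 contains Theorem 3 of Zhou et al. The proof applies one inequality twice: 1) at a common minimizer, where it shows that the path is bounded and the sampled loss tends to zero; 2) at a limit point, where it shows that a small ball traps the path.

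The limit $\bar x$ minimizes every loss, so $\nabla\ell_i(\bar x)=0$ and $\|\nabla\ell_i(x_k)\|\le L\|x_k-\bar x\|$ for all $i$. This gives the corollary of Zhou et al. as well.

**Corollary 1** (Vanishing variance). *In the setting of Theorem 2, the variance of $\nabla\ell_i(x_k)$ under any distribution of the index $i$ is at most $L^2\|x_k-\bar x\|^2$, which tends to zero.*

#### Discussion

Besides the original proof, the natural point of comparison is the Fejér scheme of Section 1.2, which can be adapted to reshuffling as follows. After showing that the sampled loss vanishes, one shows that the step lengths vanish. One then selects epochs whose first iterates converge, and deduces that all iterates of those epochs have the same limit. Passing to the limit along a separate subsequence for each sample shows that this limit is optimal. Finally, monotonicity of the distance gives convergence.

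All three proofs start from a one-step inequality and the vanishing of the sampled loss. The table lists what each needs after that.

| | Zhou et al. | Fejér scheme | Appendix B |
|---|---|---|---|
| A subsequence for each sample | yes, with further extractions | yes | no |
| Moving a limit point from one sample to another | by random adjacency | by vanishing steps | not needed |
| Optimality and convergence | three stages | two stages | one induction |
| Property of the order used | random permutations | bounded gaps between visits | recurrence |

The Fejér scheme invokes star-convexity only towards common minimizers. Our saving comes from using Definition 2 as it is stated, towards every minimizer of the sampled loss. This lets the limit point serve as a reference point before it is known to be optimal.

The new proof also avoids a step of the original that needs further justification. That step infers from $\mathcal X^*=\bigcap_i\mathcal X_i^*$ that the subsequences of two different samples cannot share a limit point outside $\mathcal X^*$. When $n\ge3$, however, a point can minimize two losses without minimizing all of them.

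### 4.2 Sharpness of the Learning Rate

For convex losses, the one-step decrease of the distance persists for all $\eta<2/L$ (Galli et al., 2026, Proposition 2.1). One might therefore suspect that our short estimate loses a factor of two. The next result shows that it does not.

**Theorem 3** (Cycling at larger learning rates). *Let $L>0$ and $\eta\ge1/L$. There exist two losses on $\mathbb R^2$ that satisfy Assumption 1 and have exactly one common minimizer, and a starting point, with the following property. For every recurrent order, the path of SGD is iterationwise star-convex, does not converge, and has $f(x_k)=1/\eta>\min f=0$ for all $k$.*

## 5 Conclusion

Convergence of SGD along an iterationwise star-convex path follows from one distance inequality and one induction near a limit point. The argument works for any recurrent sampling order, so the randomness of reshuffling plays no role. It covers the whole range $\eta<1/L$, and the theorem fails beyond that range.

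---

# Supplementary Materials

Throughout, $\min\ell_i=0$ for all $i$, and we write $\delta_k:=\ell_{\xi_k}(x_k)\ge 0$ and $g_k:=\nabla\ell_{\xi_k}(x_k)$.

## A Proof of Theorem 1

By (1), $0\le\ell_{\xi_k}(x_k-g_k/L)\le\delta_k-\|g_k\|^2/(2L)$, so $\|g_k\|^2\le2L\delta_k$. Also, $\langle g_k,x_k-x^*\rangle=\delta_k-e_k(x^*)$. Expanding the square therefore gives

$$
\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2\eta(1-\eta L)\delta_k+2\eta\, e_k(x^*).
$$

By Definition 1, summing over one epoch proves item 1, and summing over all epochs gives $\sum_k\delta_k<\infty$. By (1) again,

$$
0\le\ell_{\xi_k}(x_{k+1})\le\delta_k-\eta\Big(1-\frac{\eta L}2\Big)\|g_k\|^2\le\delta_k\to0 .
$$

When $k+1=nB+\pi_B^{-1}(v)$ we have $\xi_k=v$, so $\ell_v(x_{nB+\pi_B^{-1}(v)})\to0$. The claim about limit points follows from the continuity of $\ell_v$. ∎

## B Proof of Theorem 2

By (1), $0\le\ell_{\xi_k}(x_k-g_k/L)\le\delta_k-\|g_k\|^2/(2L)$, so $\|g_k\|^2\le2L\delta_k$. Whenever $\ell_{\xi_k}(z)=0$, Definition 2 gives $\langle g_k,x_k-z\rangle\ge\delta_k$, and hence

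$$
\begin{aligned}
\|x_{k+1}-z\|^2&=\|x_k-z\|^2-2\eta\langle g_k,x_k-z\rangle+\eta^2\|g_k\|^2\\
&\le\|x_k-z\|^2-2\eta(1-\eta L)\,\delta_k .
\end{aligned}\tag{2}
$$

For a fixed $z\in\mathcal X^*$ this holds at every step. Since $\eta L<1$, it follows that $\{x_k\}_k$ is bounded and $\delta_k\to0$.

Let $\bar x$ be a limit point of $\{x_k\}_k$. The losses are continuous and finite in number, so there are $\varepsilon>0$ and an open ball $U$ centered at $\bar x$ such that every loss that is positive at $\bar x$ exceeds $\varepsilon$ throughout $U$. Choose $K$ such that $x_K\in U$ and $\delta_k\le\varepsilon$ for all $k\ge K$. For each $k\ge K$, the choice of $U$ and then (2) give

$$
x_k\in U\;\Longrightarrow\;\ell_{\xi_k}(\bar x)=0\;\Longrightarrow\;\|x_{k+1}-\bar x\|\le\|x_k-\bar x\| .
$$

In particular, $x_k\in U$ implies $x_{k+1}\in U$, so by induction all three displayed statements hold for every $k\ge K$. The second gives $\bar x\in\mathcal X^*$, because every index is sampled after time $K$. The third gives $x_k\to\bar x$, because $\bar x$ is a limit point. ∎

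## C Proof of Theorem 3

It suffices to treat $\eta=L=1$. Indeed, dividing the losses below by $\eta$ and using learning rate $\eta$ leaves the iterates and the signs of the residuals unchanged, and makes the gradients Lipschitz with constant $1/\eta\le L$.

Let $a_1=(1,0)$, $a_2=(-1,0)$ and $c=(0,8)$. For $i=1,2$, define $\ell_i(x):=w\big(\operatorname{dist}(x,\{a_i,c\})\big)$, where

$$
w(r):=\begin{cases} r^2/2, & 0\le r\le2,\\ 4-(4-r)^2/2, & 2\le r\le4,\\ 4, & r\ge4.\end{cases}
$$

Then $\mathcal X_i^*=\{a_i,c\}$ and $\mathcal X^*=\{c\}$.

We first check smoothness. Since $\|a_i-c\|>8$, the closed discs of radius 4 around $a_i$ and $c$ are disjoint. The loss $\ell_i$ is radial on each disc and constant outside them. Its gradient is continuous, because $w$ is continuously differentiable and $w'(0)=w'(4)=0$. Away from the circles of radii 2 and 4 around the two centers, the Hessian exists and has eigenvalues $w''(r)$ and $w'(r)/r$ (both equal to 1 at the centers), which lie in $[-1,1]$. A segment meets these circles in finitely many points, so integrating along segments shows that $\nabla\ell_i$ is 1-Lipschitz.

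Next, start at $x_0=a_1$. Suppose that $x_k\in\{a_1,a_2\}$ and $\xi_k=i$. Then $\|x_k-a_i\|\le2$, so $g_k=x_k-a_i$ and $x_{k+1}=a_i$. Thus the path stays in $\{a_1,a_2\}$, where $f=1$. Under a recurrent order it visits both points infinitely often, so it does not converge.

It remains to check Definition 2. Let $\xi_k=i$ and $z\in\{a_i,c\}$. If $x_k=a_i$, then $\delta_k=0$ and $g_k=0$, so $e_k(z)=0$. Otherwise $x_k=-a_i$, $\delta_k=2$ and $g_k=-2a_i$, so

$$
e_k(z)=2+\langle z+a_i,-2a_i\rangle=-2\langle z,a_i\rangle .
$$

This equals $-2$ for $z=a_i$ and $0$ for $z=c$. Hence the path is iterationwise star-convex. ∎
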